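# Deterministic Grassmannian Gradient Quantization for Many-Device Edge Learning: When Do the Errors Average Out?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated edge learning, a device can compress its stochastic gradient by cutting it into blocks of length $L$ and mapping the direction of each block to the nearest word of a Grassmannian codebook. The server averages the results from $K$ devices, so one expects the mean squared quantization error to fall as $1/K$. However, all devices apply the same deterministic map, and averaging does not remove its bias. In this work, we determine the number $B^*$ of bits per block needed to restore the $1/K$ law under Gaussian gradient noise with signal-to-noise ratio at most $\gamma$. First, $B^*=\Theta\big(L\log(2+\frac{\ln K}{L})\big)$ uniformly in $L$ and $K$. Second, for long blocks there is a sharp threshold at the Shannon capacity: $B^*=\frac L2\log_2(1+\gamma)+\Theta(\sqrt{L\ln K})$. Third, for a fixed block length, $B^*=(L-1)\log_2\frac{\ln K}{\ln\ln K}+O(1)$, which is exponentially fewer bits than a random codebook needs on average. The main tool is a spherical counterpart of Widrow's quantization theorem. We show that there are codebooks with $O(t^{L-1})$ words whose quantization error is exactly orthogonal to all polynomials of degree at most $t$. This order is optimal, and it is attained with distortion arbitrarily close to the minimum.

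## I. Introduction

In *federated edge learning* (FEEL), devices compute stochastic gradients on local data, and a server averages them to update a global model. Since the gradients are high-dimensional, they must be compressed. Du, Yang and Huang [1] proposed a hierarchical quantizer for this purpose. It represents a gradient by its norm, its *normalized block gradients*, and a *hinge vector* of relative block norms. Each normalized block gradient is replaced by the nearest word of one even Grassmannian codebook, which all devices share.

The convergence theorem of [1] bounds the effect of quantization by $O(1/K)$ at any fixed resolution. Its proof takes the quantization errors to have zero mean. For the directions, this holds under the isotropy assumption made there. However, an isotropic gradient has mean zero, which is not the case during learning. This raises a question: *how large must a shared deterministic codebook be for the errors of $K$ devices to average out?* We answer it with matching upper and lower bounds.

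### A. Bias in Stochastic Gradient Quantization

The usual remedy for bias is randomization. QSGD rounds each coefficient at random [2], while vqSGD [3] and the unbiased version of hyper-sphere quantization [4] sample a codeword. EDEN applies a random rotation known to both device and server [5]. For spherical codes, Kipnis and Reeves show that the quantization error is close to independent Gaussian noise, where the probability is taken over the random codebook [6]. Another remedy is error feedback, which requires each device to store its accumulated error [7].

These results do not cover a single fixed, memoryless quantizer, for which the gradient noise is the only source of randomness. For sign-based methods, it is known that noise reduces the bias caused by heterogeneous data [8]. We know of no earlier work on the best possible bias of a Grassmannian codebook of given size.

### B. Quantization Theorems and Spherical Designs

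Widrow's quantization theorem implies that a uniform scalar quantizer is exactly unbiased when the input density is suitably band-limited [9]. Lattice quantizers have a similar theory [10]. Related thresholds, at which noise hides a discrete structure, appear as the smoothing parameter of a lattice [11], [12] and in channel resolvability [13]. The lattice results rest on periodicity, which forces a gap in the spectrum of the error. Spheres of dimension two or more have no arbitrarily fine lattices, so the gap must be created by other means.

The closest tool is the spherical $t$-design, a point set that averages all polynomials of degree at most $t$ exactly. Bondarenko, Radchenko and Viazovska obtained designs of optimal order by a topological argument [14], and we borrow their strategy of indexing configurations by polynomials. Our condition is different, since it concerns a maximum over the codewords rather than a sum. The contribution of each word therefore depends on its neighbours. Recently, An studied polytopes whose facet normals form a design [15]. Their surface-area measure has a spectral gap, whereas quantization requires a gap for the support function.

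### C. Contributions and Organization

The contributions of this work are as follows.

- **Unbiased Codebooks:** We prove a quantization theorem on the sphere, with codebooks of optimal order and nearly optimal distortion. A second construction gives a bound that is uniform in the block length.
- **Error Floor Analysis:** For fixed $L$, the least worst-case squared bias of $N$ codewords is $\exp(-\Theta(N^{1/(L-1)}\ln N))$, while that of a random codebook decays only polynomially in expectation. For large $L$, the bias can be made exponentially small at rates above the Gaussian channel capacity. It stays bounded away from zero at rates below it.
- **Bit Requirement and Learning Convergence:** We determine $B^*$ up to a constant factor in all regimes, and we find its leading term at both extremes. With $B^*$ bits per block direction and exact block norms, the quantization term in the convergence rate is $O(1/K)$, even for heterogeneous devices.

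*Organization:* Section II formulates the problem, and Section III constructs the codebooks. Section IV analyzes the error floor, from which Section V derives the bit requirement. Section VI treats learning convergence, and Section VII concludes.

## II. System Model and Problem Formulation

Consider a server and $K$ devices minimizing $F(\theta)=\frac1K\sum_k f_k(\theta)$ over $\theta\in\mathbb R^{ML}$. Each stochastic gradient is cut into $M$ blocks of length $L\ge2$. We focus on one block. Since the direction quantizer ignores scale, the noise variance is normalized to one.

**Assumption 1** (Gaussian Gradient Noise). *The block gradients are $v_k=\mu_k+Z_k$, where the $Z_k$ are independent copies of $Z\sim\mathcal N(0,I_L)$ and $|\mu_k|\le r:=\sqrt{\gamma L}$ for a fixed $\gamma>0$.*

Let $d=L-1$, and let $\mathbb S\subset\mathbb R^L$ be the unit sphere with uniform probability measure $\sigma$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_p$ is the norm of $L^p(\sigma)$. Positive constants $c,C$ may change from line to line. They are absolute in Section III and its proofs, and elsewhere they depend only on $\gamma$. A subscript $L$ allows dependence on $L$ as well.

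An *even codebook* is a finite set $\mathcal C=-\mathcal C\subset\mathbb S$. It has $N$ words and uses $B=\log_2N$ bits. Define
$$
Q(v)\in\arg\max_{x\in\mathcal C}\langle x,v\rangle,\qquad \varphi(v)=\max_{x\in\mathcal C}\langle x,v\rangle,\qquad \alpha=\int\varphi\,d\sigma .
$$
Thus $\varphi$ is the support function of the convex hull of $\mathcal C$, and the distortion is $\int|u-Q(u)|^2d\sigma=2(1-\alpha)$. The server can undo the shrinkage factor $\alpha$, so we set
$$
\text{(Quantization error)}\qquad \xi(v)=Q(v)-\alpha\frac{v}{|v|}.
$$
With $\psi(v)=\varphi(v)-\alpha|v|$, we have $\xi=\nabla\psi$ almost everywhere and $\psi(v)=\langle\xi(v),v\rangle$.

The server weights each direction by $w(v)$. We allow two choices: $w(v)=1$, which corresponds to the constant hinge vector of [1, Scheme 2], and $w(v)=|v|/\sqrt L$, which corresponds to exact block norms. The results of Sections II–V hold for both. Define
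$$
\text{(Error floor)}\qquad \Delta=\max_{|\mu|\le r}|b(\mu)|^2,\qquad b(\mu)=\mathbb E\big[(w\xi)(\mu+Z)\big].
$$
Since $|\xi|\le2$ and $\mathbb Ew(v_k)^2\le1+\gamma$, independence gives
$$
\Delta\le\max_{\mu_1,\dots,\mu_K}\mathbb E\Big|\frac1K\sum_{k=1}^K(w\xi)(v_k)\Big|^2\le\Delta+\frac{4(1+\gamma)}K .
$$
Hence the errors average out at rate $1/K$ exactly when $\Delta=O(1/K)$. Our goal is to find
$$
\text{(Bit requirement)}\qquad B^*=\min\{\log_2|\mathcal C|:\ \mathcal C\text{ is even and }\Delta\le 1/K\}.
$$

Let $q(a)$ be the measure of a double cap $\{u\in\mathbb S:|\langle x,u\rangle|\ge a\}$, where $x\in\mathbb S$ and $a\in[0,1]$.

**Lemma 1** (Elementary Bounds). *We have*
$$
\frac{(1-a^2)^{d/2}}{2L}\le q(a)\le(1-a^2)^{d/2},\tag{1}
$$
$$
1-\alpha^2\ge(2N)^{-2/d}.\tag{2}
$$
*Moreover, if $\alpha$ is replaced by any real number in the definition of $\xi$, the resulting floor is at least $\Delta/4$.*

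*Proof:* See Appendix A. $\square$

The last statement shows that the lower bounds below cannot be avoided by rescaling at the server.

## III. Unbiased Grassmannian Codebooks

On the sphere, the band-limited densities are the polynomial ones. This suggests the following analogue of Widrow's property.

**Definition 1.** An even codebook is *$t$-unbiased* if $\int\xi P\,d\sigma=0$ for every polynomial $P$ of degree at most $t$.

Let $E_t$ be the space of even polynomials on $\mathbb S$ with degree at most $t+1$ and mean zero.

**Lemma 2** (Support Function Criterion). *If $\int\varphi P\,d\sigma=0$ for all $P\in E_t$, then $\mathcal C$ is $t$-unbiased.*

*Proof:* The function $\psi$ is even and has mean zero on $\mathbb S$. It is therefore orthogonal to all polynomials of degree at most $t+1$, on every sphere centered at the origin. For $P$ homogeneous of degree $j\le t$, Gaussian integration by parts gives
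$$
\mathbb E|Z|^j\int\xi P\,d\sigma=\mathbb E[\nabla\psi(Z)P(Z)]=\mathbb E\big[\psi(Z)\big(ZP(Z)-\nabla P(Z)\big)\big]=0 .\qquad\square
$$

Since $2(1-\varphi(u))$ is the squared distance from $u$ to the codebook, the criterion asks that the local distortion have no low-frequency variation. The next scheme provides one parameter per region for adjusting it.

> **Scheme 1** (Cluster Contraction).
> 1. Take a maximal packing of lines $\pm z_1,\dots,\pm z_J$ with pairwise angles at least $\delta=\delta_0/(t+1)$. Let $V_j$ be the Voronoi cell of $z_j$ among these $2J$ points.
> 2. Place a nearly optimal quantizer $Y_j$ in each cell $V_j$.
> 3. Contract $Y_j$ along geodesics toward $z_j$ by a factor $a_j\in[0,1]$. The codebook consists of the contracted clusters and their negatives.
> 4. Choose the factors so that the criterion of Lemma 2 holds.

Let $D^*(N)$ be the least distortion of any $N$-point subset of $\mathbb S$.

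**Theorem 1** (Quantization Theorem on the Sphere).

*(a) For every $L\ge2$ and $\varepsilon>0$ there is a constant $A=A(L,\varepsilon)$ with the following property. Whenever $t\ge1$ and $N\ge At^{d}$, Scheme 1 yields a $t$-unbiased codebook with at most $N$ words and distortion at most $(1+\varepsilon)D^*(N)$.*

*(b) For all $t\ge L\ge2$, there is a $t$-unbiased codebook with at most $(2t/L)^{CL}$ words.*

*Proof:* See Appendices B and C. $\square$

For the converse, let $\xi_{\le k}$ be the coordinatewise orthogonal projection of $\xi$ onto the polynomials of degree at most $k$ in $L^2(\sigma)$.

**Lemma 3** (Unavoidable Low-Degree Error). *For every even codebook there is an integer $n$ with $2\le n\le CN^{1/d}$ and $\|\xi_{\le Ln}\|_2\ge(Cn)^{-2L}$.*

*Proof:* See Appendix D. $\square$

A $t$-unbiased codebook must therefore have $Ln>t$, and hence $N\ge(ct/L)^d$. Thus the order $t^d$ in Theorem 1(a) is optimal.

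**Remark 1** (Geometric Interpretation). The proof of Theorem 1(a) gives a symmetric polytope, inscribed in $\mathbb S$ with $O(t^d)$ vertices, whose support function has no spherical harmonics of degrees $1,\dots,t+1$. Its mean-width deficit relative to the ball is within a factor $1+\varepsilon$ of the best possible for inscribed polytopes with that many vertices.

## IV. Error Floor Analysis

In this section, we relate the floor to the spectrum of the error, and then treat short and long blocks in turn.

*1) The floor and the spectrum of the error:*

**Lemma 4.** *(a) A $t$-unbiased codebook has $\Delta\le\sum_{k>t}r^{2k}/k!$.*

*(b) Every even codebook has $\sqrt\Delta\ge n^{-CLn}\|\xi_{\le Ln}\|_2$ for all integers $n\ge2$.*

*Proof:* See Appendix E. $\square$

**Remark 2** (Correlated Noise). A $t$-unbiased codebook is not tuned to the noise distribution. If $v\sim\mathcal N(\mu,\Sigma)$ with $|\mu|\le r$ and $I/\kappa\preceq\Sigma\preceq I$, its squared bias is at most $(2\kappa)^{L/2}e^{2r^2-t/(2\kappa)}$. This is also proved in Appendix E.

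*2) The floor at high resolution:*

**Theorem 2** (Optimal Error Floor).

*(a) Every even codebook satisfies $\Delta\ge\exp\big(-CLN^{1/d}\ln(2N^{1/d})\big)$.*

*(b) For fixed $L$ and $N\to\infty$, the least floor of an even codebook with at most $N$ words is $\exp(-\Theta_L(N^{1/d}\ln N))$.*

*(c) For fixed $L$ and large $N$, the codebook formed by $N/2$ independent uniform lines has $\mathbb E\Delta\ge c_LN^{-1-4/d}$.*

*Proof:* See Appendix F. $\square$

Two observations follow. First, every finite codebook has a positive floor, so no fixed resolution gives the $1/K$ law for all $K$. Second, random codebooks are a common proxy for good codebooks in distortion analysis, but they are a poor proxy for bias.

*3) The floor for long blocks:* Let $R_\gamma=\frac12\log_2(1+\gamma)$. This is the capacity of the Gaussian channel from the true gradient to the stochastic gradient.

**Theorem 3** (Capacity Threshold).

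*(a) Every even codebook satisfies $2\sqrt\Delta\ge1-\alpha\sqrt{1+1/\gamma}-4/\sqrt L$.*

*There are also constants $c_0,L_0>0$, depending only on $\gamma$, such that the following hold for $L\ge L_0$ and $L^2\le K\le e^{c_0L}$.*

*(b) Every even codebook with $\Delta\le1/K$ has $B\ge LR_\gamma+c\sqrt{L\ln K}$.*

*(c) Some even codebook with $\Delta\le1/K$ has $B\le LR_\gamma+C\sqrt{L\ln K}$.*

*Proof:* See Appendix G. $\square$

Suppose that $L\to\infty$ and $B/L\to R$. If $R<R_\gamma$, part (a) and (2) give
$$
\liminf\, 2\sqrt\Delta\ge1-\sqrt{(1-2^{-2R})(1+1/\gamma)}>0 .
$$
If $R>R_\gamma$, part (c) gives a floor that is exponentially small in $L$. For example, at the rate of $0.5$ bit per coefficient used in [1], the threshold for long blocks is $\gamma=1$.

## V. Quantization Bit Requirement

We can now answer the question posed in the introduction.

**Theorem 4** (Bits Needed for $K$ Devices).

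*(a) For all $L\ge2$ and $K\ge64$, with constants depending only on $\gamma$,*
$$
B^*=\Theta\Big(L\log\Big(2+\frac{\ln K}L\Big)\Big).
$$
*(b) For $L\ge L_0$ and $L^2\le K\le e^{c_0L}$,*
$$
B^*=\frac L2\log_2(1+\gamma)+\Theta\big(\sqrt{L\ln K}\big).
$$
*(c) For fixed $L$ and $K\to\infty$,*
$$
B^*=(L-1)\log_2\frac{\ln K}{\ln\ln K}+O_L(1).
$$

*Proof:* Part (b) restates Theorem 3(b) and (c). Part (c) follows from Theorem 2(b), since $N^{1/d}\ln N=\Theta_L(\ln K)$ is equivalent to $N^{1/d}=\Theta_L(\ln K/\ln\ln K)$.

For the upper bound in (a), note that $\sum_{k>t}r^{2k}/k!\le\exp(er^2-t)$. Apply Lemma 4(a) and Theorem 1(b) with $t=\lceil L+e\gamma L+\ln K\rceil$.

For the lower bound, Theorem 2(a) gives $N^{2/d}\ge c(\ln K)/L$. It remains to show that $B^*\ge cL$. For $L<256$, this follows from $B\ge1$. For $L\ge256$ and $K\ge64$, Theorem 3(a) gives $\alpha^2\ge\gamma/(4+4\gamma)$, and (2) gives $\ln(2N)\ge d\alpha^2/2$. $\square$

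Thus a constant number of bits per coefficient serves exponentially many devices in $L$. Beyond that range, the cost grows only doubly logarithmically in $K$. By Theorem 2(c), a random codebook of fixed block length needs $\Omega(\log K)$ bits to reach $\mathbb E\Delta\le1/K$. Moreover, by Theorem 1(a), also requiring distortion within a factor $1+\varepsilon$ of optimal changes only the bounded term in (c).

## VI. Learning Convergence Rate Analysis

In this section, the block norms are delivered exactly, so that $w(v)=|v|/\sqrt L$. The server decodes each block $v$ as $|v|Q(v)/\alpha$, averages over the devices, and takes a gradient step of size $\eta$.

**Assumption 2** (Loss and Gradients). *The loss satisfies $F\ge F^*$, and $\nabla F$ is $l_0$-Lipschitz. Given the past, the stochastic gradients at the model $\theta_n$ are independent across devices and have means $\nabla f_k(\theta_n)$. Each block, divided by a noise level $\nu$, satisfies Assumption 1.*

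**Theorem 5** (Learning Convergence Rate). *For $\eta\le1/l_0$ and $T$ iterations,*
$$
\frac1T\sum_{n=0}^{T-1}\mathbb E|\nabla F(\theta_n)|^2\le\frac{2(F(\theta_0)-F^*)}{\eta T}+\frac{ML\nu^2}{\alpha^2}\Big(\Delta+\frac{l_0\eta(1+\gamma)}K\Big).
$$

*Proof:* See Appendix H. $\square$

With the codebooks of Theorem 4, the last bracket is $O(1/K)$. The gain from many devices anticipated in [1] is therefore obtained without dithering, random rotation or error memory.

**Remark 3** (The Floor Moves Stationary Points). For every finite even codebook, there are three admissible local gradients that sum to zero but produce a nonzero mean update. Otherwise, the odd analytic map $\mu\mapsto\mathbb E[|\mu+Z|Q(\mu+Z)]$ would be additive near zero, and hence linear. Gaussian smoothing is injective, so $|v|Q(v)$ would be linear almost everywhere. This is impossible for a finite codebook when $L\ge2$. Replicating the three devices does not change the mean update.

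## VII. Concluding Remarks

We have determined how many bits a shared deterministic Grassmannian codebook needs for its errors to average out. The answer is set by channel capacity for long blocks, and by the attainable spectral gap of a support function for short ones. The bit counts concern the block directions only, and the codebooks come from existence proofs rather than efficient algorithms. Future work could seek explicit codebooks with fast encoders, a joint design with a quantized hinge vector, and the exact rate $B^*/L$ when $\ln K$ is proportional to $L$.

## Appendix

### A. Proof of Lemma 1

For uniform $u$, the variable $1-\langle x,u\rangle^2$ has the $\mathrm{Beta}(d/2,1/2)$ law. With $y=1-a^2$,
$$
q(a)=\frac{y^{d/2}}{\mathrm B(d/2,1/2)}\int_0^1z^{d/2-1}(1-yz)^{-1/2}dz .
$$
The integral lies between $2/d$ and $\mathrm B(d/2,1/2)$, and the latter is at most $\pi$. This proves (1).

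Next, let $W=-\frac d2\ln(1-\varphi(u)^2)$. A union bound gives $\Pr(W\ge z)\le\frac N2e^{-z}$, so $\mathbb EW\le\ln\frac N2+1\le\ln(2N)$. Jensen's inequality gives (2).

Finally, let $b'$ be the bias obtained with $\alpha'$ in place of $\alpha$. On a sphere $|\mu|=\rho>0$, symmetry gives $b'(\mu)=b(\mu)+m\mu/\rho$ for a scalar $m$. By rotation invariance, the average of $\langle\mu,b(\mu)\rangle$ over this sphere is a multiple of $\int\langle u,\xi(u)\rangle d\sigma=0$. Hence $m$ is the average of $\langle\mu/\rho,b'(\mu)\rangle$. It follows that $|m|\le\max|b'|$ and $\max|b|\le2\max|b'|$.

### B. Proof of Theorem 1(a)

Assume $\varepsilon\le1/2$. Each cell $V_j$ is spherically convex and lies between the caps of radii $\delta/2$ and $\delta$ about $z_j$. Put $\sigma_j=2\sigma(V_j)$, so that $\sum_j\sigma_j=1$.

*1) Construction of the clusters:* By Zador's theorem, the least mean squared error of $m$ points on the unit cube of $\mathbb R^d$ is $(\zeta+o(1))m^{-2/d}$ for a constant $\zeta>0$ [16]. Its version for manifolds gives $D^*(N)=(\zeta+o(1))(\omega/N)^{2/d}$, where $\omega$ is the area of $\mathbb S$ [17].

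Central projection at $z_j$ maps $V_j$ onto a convex set $U_j\subset\mathbb R^d$ that contains the ball of radius $\delta/2$ about the origin. It changes distances and volumes by factors $1+O_L(\delta^2)$. Tile $\mathbb R^d$ by cubes of side $\tau\delta$. The cubes meeting $U_j$ lie in $(1+2\sqrt d\,\tau)U_j$.

Put an optimal $m$-point quantizer in each of these cubes. Replace every point by its nearest point of $U_j$, which does not increase its distance to any point of $U_j$. Map the points back to obtain $Y_j\subset V_j$. Take $m$ as large as possible subject to using at most $N\sigma(V_j)$ points.

As $\tau,\delta\to0$ and $N(\tau\delta)^d\to\infty$, we have $m\sim N(\tau\delta)^d/\omega$, uniformly in $j$. The mean squared distance to $Y_j$ over $V_j$ is then at most $(1+o(1))\zeta m^{-2/d}(\tau\delta)^2$. By choosing $\tau$ and $\delta_0$ small, and then $A$ large, we make this at most $(1+\varepsilon)D^*(N)$. The codebook has at most $N$ words.

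For $a\in[0,1]^J$, let $f_a=2(1-\varphi)\ge0$ be the squared distance to the contracted codebook. Let $m_j(a)$ be its mean over $V_j$, which is continuous in $a$. Put $D_0=\frac{1+\varepsilon}{1-\varepsilon}D^*(N)$.

If $a_j=0$, then $z_j$ is the nearest codeword throughout the cap of radius $\delta/4$ about it. So $m_j(a)\ge c_L\delta^2$, which exceeds $2D_0$ for large $A$. Thus, whatever the other factors are,
$$
a_j=1\ \Rightarrow\ m_j(a)\le(1-\varepsilon)D_0,\qquad a_j=0\ \Rightarrow\ m_j(a)\ge2D_0 .\tag{3}
$$

*2) An oscillation bound:* For $P\in E_t$, let $o_j=\sup_{V_j}|P-P(z_j)|$. We use the standard estimate (cf. [18])
$$
\Omega:=\sum_j\sigma_jo_j\le C_L\delta_0\|P\|_1\qquad(\delta_0\le1).
$$
To verify it, note that the rotation fields $x_i\partial_k-x_k\partial_i$ span every tangent space and preserve degree. By the $L^1$ Bernstein inequality on their circular orbits, each multiplies $\|P\|_1$ by at most $t+1$. Apply the rescaled Sobolev embedding $W^{d,1}\subset L^\infty$ to the first derivatives of $P$, on the caps of radius $\delta$ about the $z_j$. These caps have bounded overlap, so summation gives $\Omega\le C_L\sum_{k=1}^{d+1}(\delta(t+1))^k\|P\|_1$.

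We take $\delta_0$ small enough that $\Omega\le\frac\varepsilon8\|P\|_1$.

*3) Choice of the contraction factors:* Let $\mathcal B$ be the $L^2$ unit ball of $E_t$, and let $\Pi$ be the orthogonal projection onto $E_t$. Put $\kappa=\frac14\min_{P\in\partial\mathcal B}\|P\|_1>0$. Let $p_j(P)$ be $P(z_j)/\kappa$ clipped to $[-1,1]$. Define a continuous self-map of $[0,1]^J\times\mathcal B$ by
$$
a_j\mapsto a_j+m_j(a)-D_0\big(1+\varepsilon p_j(P)\big),\qquad P\mapsto P-\Pi f_a,
$$
followed by nearest-point projection onto $[0,1]$ and $\mathcal B$, respectively. Brouwer's theorem gives a fixed point $(a,P)$. By (3), the following holds for every $j$, even when $a_j\in\{0,1\}$:
$$
m_j(a)=D_0\big(1+\varepsilon p_j(P)\big).\tag{4}
$$

Suppose that $\Pi f_a\ne0$. Then $\|P\|_2=1$ and $\Pi f_a=-\lambda P$ with $\lambda>0$, so $\int f_aP\,d\sigma<0$. On the other hand,
$$
\sum_j\sigma_jP(z_j)\ge-\Omega,\qquad \sum_j\sigma_jp_j(P)P(z_j)\ge\|P\|_1-\Omega-\kappa .
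$$
Since $f_a\ge0$, and since $f_a$ and $P$ are even, (4) yields
$$
\int f_aP\,d\sigma\ge\sum_j\sigma_jm_j(a)\big(P(z_j)-o_j\big)\ge D_0\big(\varepsilon\|P\|_1-\varepsilon\kappa-4\Omega\big)>0 .
$$
This is a contradiction. Hence $\Pi f_a=0$, and Lemma 2 applies. By (4), the distortion is at most $(1+\varepsilon)D_0$. Since $\varepsilon$ was arbitrary, the claim follows.

### C. Proof of Theorem 1(b)

Part (a) covers $L\le1000$, so let $L>1000$. Put
$$
s=2t/L\ge2,\qquad H=s^{4L},\qquad n=\lceil H^{60}\rceil .
$$
Then $\dim E_t\le(3et/L)^L\le H$ and $t+1\le s^L$. Rotation invariance of $E_t$ gives $\|P\|_\infty\le\sqrt H\|P\|_2$ for $P\in E_t$. By Bernstein's inequality on great circles, the first two covariant derivatives of $P$ are bounded by $H\|P\|_2$.

*1) A continuous family of random codebooks:* We use Moser's flow [19]. For $P\in E_t$ with $\|P\|_2\le H^{-4}$, solve $\operatorname{div}\nabla U=-P$ in $E_t$, so that $\|U\|_2\le\|P\|_2$. Let $T_P$ be the flow of $\nabla U/(1+\tau P)$ over times $\tau\in[0,1]$. By the continuity equation, $T_P$ carries $\sigma$ to $(1+P)\sigma$.

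The covariant derivative of this field has norm at most $1$. The field changes by at most $2H\|P-P'\|_2$ when $P$ is replaced by $P'$. Gronwall's inequality therefore gives
$$
|T_Px-T_{P'}x|\le4H\|P-P'\|_2 .\tag{5}
$$
Draw independent uniform points $X_1,\dots,X_n$. Let $\varphi_P$ be the support function of $\{\pm T_PX_i\}$, and put $R(P)=\int\varphi_PP\,d\sigma$. By (5), $R$ is $2$-Lipschitz.

It suffices to find a draw with $R>0$ on the sphere $\|P\|_2=H^{-4}$. Indeed, $P\mapsto\Pi\varphi_P$ then points outward on this sphere, so it has a zero inside by Brouwer's theorem. Lemma 2 applies at that zero, and $2n\le s^{CL}$.

*2) The mean of $R$:* We have
$$
\mathbb E\varphi_P(u)=\int_0^1\Big[1-\Big(1-q(a)-\int_{|\langle u,y\rangle|\ge a}P(y)\,d\sigma(y)\Big)^n\Big]da .
$$
Expand to first order in $P$. The remainder is at most $\frac12\sup_{q\in[0,1]}n^2q^2(1-q/2)^{n-2}\|P\|_\infty^2\le3H\|P\|_2^2$. By the Funk–Hecke formula, the linear term multiplies harmonics of even degree $k$ by
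$$
\lambda_k=n\int_0^1(1-q(a))^{n-1}\int_{|\langle u,y\rangle|\ge a}G_k(\langle u,y\rangle)\,d\sigma(y)\,da .\tag{6}
$$
Here $G_k$ is the Gegenbauer polynomial with $G_k(1)=1$, and $|G_k|\le1$.

We claim that $\lambda_k\ge H^{-2}$ for even $k$ with $2\le k\le t+1$. Let $\Lambda=k(k+d-1)\le(sL)^2$. The function $z(\vartheta)=-\frac{d}{d\vartheta}\ln G_k(\cos\vartheta)$ satisfies
$$
z'=z^2-(d-1)z\cot\vartheta+\Lambda,\qquad z(0)=0 .
$$
Let $\vartheta_0=\arcsin\frac1{4s}$. On $(0,\vartheta_0]$ we have $(d-1)\cot\vartheta>2\sqrt\Lambda$, so $z$ cannot reach $\sqrt\Lambda$. Hence $G_k(\cos\vartheta)\ge e^{-\sqrt\Lambda\vartheta}\ge e^{-L}\ge1/H$ there.

By (1), $q(\cos\vartheta_0)\ge1/H$. So the range $a<\cos\vartheta_0$ contributes at most $ne^{-(n-1)/H}$ to (6) in absolute value. On the remaining range, the inner integral is at least $q(a)/H$.

That range contains the interval $I$ on which $\frac14n^{-2/d}\le1-a^2\le n^{-2/d}$. The length of $I$ is at least $\frac38n^{-2/d}$, and (1) gives $2^{-L}/L\le nq(a)\le1$ on $I$. Thus
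$$
\int_Inq(a)(1-q(a))^{n-1}da\ge\frac{3}{8e}\cdot\frac{2^{-L}}L\,n^{-2/d}.\tag{7}
$$
Since $2^LL\le H^{1/2}$ and $n^{2/d}\le H^{1/4}$, the right side exceeds $2/H$. This proves the claim. Consequently, $\mathbb ER(P)\ge H^{-10}-3H^{-11}$ when $\|P\|_2=H^{-4}$.

*3) Concentration:* Fix such a $P$, and choose $a$ with $q(a)=n^{-3/4}$. Replacing $\varphi_P$ by $\max(\varphi_P,a)$ changes $R(P)$ by at most $\sigma\{\varphi_P<a\}$. This quantity has mean at most $(1-q(a)/2)^n\le e^{-H^{15}/2}$.

After the replacement, changing one $X_i$ changes the integral by at most $2q(a)$. McDiarmid's inequality bounds the probability of a downward deviation of $H^{-11}$ by $e^{-H^8/2}$. Together with Markov's inequality for the replacement error, this gives
$$
\Pr\big(R(P)<H^{-10}-6H^{-11}\big)\le e^{-H^3}.
$$
The sphere $\|P\|_2=H^{-4}$ has an $H^{-11}$-net of size at most $(3H^7)^H\le e^{H^2}$. By a union bound and the Lipschitz property, some draw has $R\ge H^{-10}-8H^{-11}>0$ on the whole sphere.

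### D. Proof of Lemma 3

We test $\psi$ against a nonnegative polynomial concentrated near a codeword, as in covering-radius bounds for designs [20]. Let $\vartheta$ be the angle from a fixed codeword, and put
$$
J(\vartheta)=\Big(\frac{\sin(n\vartheta/2)}{n\sin(\vartheta/2)}\Big)^2,\qquad W=\frac{J^L}{\int J^Ld\sigma}.
$$
Then $W$ is a polynomial of degree $L(n-1)$. We have $J\le\min\{1,\pi^2/(n\vartheta)^2\}$, and $J\ge4/\pi^2$ for $\vartheta\le1/n$. Hence, for any $A_0>0$,
$$
\int_0^\pi J^L\sin^{d-1}\vartheta\,d\vartheta\ge c^Ln^{-d},\qquad \int_{A_0/n<\vartheta\le\pi}\vartheta^2J^L\sin^{d-1}\vartheta\,d\vartheta\le\pi^{2L}A_0^{-d}n^{-d-2}.
$$
Since $d\ge L/2$, a large absolute constant $A_0$ gives $\int\vartheta^2W\,d\sigma\le(A_0^2+1)/n^2$. The first bound also gives $\|W\|_2^2\le\|W\|_\infty\le(Cn)^L$.

Now $\varphi\ge\cos\vartheta\ge1-\vartheta^2/2$, and $1-\alpha\ge\frac12(2N)^{-2/d}$ by (2). For $n=\lceil\sqrt{A_0^2+3}\,(2N)^{1/d}\rceil$, it follows that
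$$
n^{-2}\le1-\alpha-\frac{A_0^2+1}{2n^2}\le\int\psi W\,d\sigma=\int\langle\xi(u),uW(u)\rangle\,d\sigma\le\|\xi_{\le Ln}\|_2\,(Cn)^{L/2}.
$$
This proves the lemma.

### E. Proof of Lemma 4 and Remark 2

*1) Upper bounds:* Under the standard Gaussian law, $w\xi$ has squared norm $1-\alpha^2\le1$. For a $t$-unbiased codebook, integration over spheres shows that $w\xi$ is orthogonal to all polynomials of degree at most $t$. The degree-$k$ Hermite component of the likelihood ratio $e^{\langle\mu,x\rangle-|\mu|^2/2}$ has squared norm $|\mu|^{2k}/k!$. The Cauchy–Schwarz inequality gives (a).

For Remark 2, put $\varrho^2=1-1/(2\kappa)$. Write $v=\varrho v'+\sqrt{1-\varrho^2}Z$, where $v'\sim\mathcal N(\mu/\varrho,\Sigma')$ is independent of $Z$ and $I/(2\kappa)\preceq\Sigma'\preceq I$. In one dimension, the likelihood ratio of $\mathcal N(m,\lambda)$ has squared norm $(\lambda(2-\lambda))^{-1/2}e^{m^2/(2-\lambda)}$. So that of $v'$ has squared norm at most $(2\kappa)^{L/2}e^{2r^2}$. Passing from $v'$ to $v$ multiplies the degree-$k$ Hermite component by $\varrho^k$, and the claim follows as before.

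*2) Lower bound:* For $y\in\mathbb S$,
$$
b(ry)=e^{-r^2/2}\sum_{j\ge0}\frac{r^j}{j!}\,\mathbb E\big[w(Z)|Z|^j\big]\int\langle y,u\rangle^j\xi(u)\,d\sigma(u).
$$
Each kernel $\langle y,u\rangle^j$ is positive semidefinite and rotation invariant. It therefore acts on degree-$k$ harmonics as a nonnegative scalar. For $j=k$, this scalar is $k!/(L(L+2)\cdots(L+2k-2))$. Jensen's inequality gives $\mathbb E[w(Z)|Z|^k]\ge\frac12(\sqrt L/2)^k$.

Thus, for $k\le Ln$, the map $\xi\mapsto b(r\,\cdot)$ multiplies degree-$k$ harmonics by at least
$$
\tfrac12e^{-\gamma L/2}\Big(\frac{\sqrt\gamma\,L}{2(L+2k)}\Big)^k\ge n^{-CLn}.
$$
Since $\Delta\ge\|b(r\,\cdot)\|_2^2$, Parseval's identity gives (b).

### F. Proof of Theorem 2

Part (a) combines Lemma 3 with Lemma 4(b), and it gives the lower bound on the floor in (b). For the upper bound, apply Theorem 1(a) and Lemma 4(a) with $t=\lfloor(N/A)^{1/d}\rfloor$.

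For (c), let $X_1,\dots,X_n$ generate the lines, where $n=N/2$. Let $Y$ be a harmonic of degree two with $\|Y\|_2=1$, and put $\Phi=\int\varphi Y\,d\sigma=\int\langle\xi,uY\rangle\,d\sigma$. By Lemma 4(b), $\Phi^2\le\|\xi_{\le2L}\|_2^2\le C_L\Delta$. Moreover,
$$
\mathbb E[\varphi(u)\mid X_i]=\text{const}+\int_0^{|\langle X_i,u\rangle|}(1-q(a))^{n-1}da .
$$
So $\mathbb E[\Phi\mid X_i]=\lambda_2Y(X_i)/n$, with $\lambda_2$ defined by (6). These $n$ projections of $\Phi$ are orthogonal, and hence $\mathbb E\Phi^2\ge\lambda_2^2/n$.

Finally, $G_2(z)=(Lz^2-1)/d\ge1/2$ when $z^2\ge3/4$. The range $a^2<3/4$ in (6) contributes an amount exponentially small in $n$. Inequality (7), which holds for every $L$, gives $\lambda_2\ge c_Ln^{-2/d}$ for large $n$.

### G. Proof of Theorem 3

*1) Proof of (a):* Fix a codeword $x$. Let $\beta(\rho)=\langle x,b(\rho x)\rangle$, and let $\beta_0$ be the same function for the weight $w=1$.

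The Gaussian Poincaré inequality gives $\operatorname{Var}|\rho x+Z|\le1$. For either weight, therefore, $\operatorname{Var}w\le1/L$ and $\mathbb Ew\ge1/2$. Hence $|\beta-\beta_0\,\mathbb Ew|\le2/\sqrt L$, and $|\beta_0|\le2|\beta|+4/\sqrt L$.

Since $\xi=\nabla\psi$, $\mathbb E\psi(Z)=0$ and $\varphi(v)\ge\langle x,v\rangle$, every $\rho>0$ satisfies
$$
\rho-\alpha\sqrt{L+\rho^2}\le\mathbb E\psi(\rho x+Z)=\int_0^\rho\beta_0\le\rho\Big(2\max_{[0,\rho]}|\beta|+\frac4{\sqrt L}\Big).\tag{8}
$$
Taking $\rho=r$ proves (a).

*2) Proof of (b):* We show that the bias remains small somewhat beyond radius $r$. The function $\beta$ is a one-dimensional Gaussian convolution of a function of at most linear growth. It therefore extends to an entire function, with
$$
|\beta(\rho+iy)|\le2\sqrt{1+\rho^2/L}\;e^{y^2/2}.
$$
Let $h=\sqrt{\ln K}$, and take $c_0\le\gamma$, so that $h\le r$. Consider the disc of radius $h$ about $r$, slit along $[r-h,r]$. We have $|\beta|\le K^{-1/2}$ on the slit and $|\beta|\le CK^{1/2}$ on the circle.

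At the point $r+\tau h$, the circle has harmonic measure $\frac4\pi\arctan\sqrt\tau$. This is below $1/4$ for $0<\tau\le1/100$. Put $r'=r+h/100$. Subharmonicity of $\ln|\beta|$ gives
$$
|\beta|\le CK^{-3/8}K^{1/8}\le C/\sqrt L\quad\text{on }[0,r'].
$$
By (8), $\alpha\sqrt{L+r'^2}\ge r'-C$, so $1-\alpha^2\le(L+2Cr')/(L+r'^2)$. Then (2) yields
$$
\ln(2N)\ge\frac d2\ln\Big(1+\frac{r'^2}L\Big)-C\sqrt L\ge\frac L2\ln(1+\gamma)+ch\sqrt L-C\sqrt L .
$$
Since $h\ge\sqrt{2\ln L}$, the claim follows for large $L$.

*3) Proof of (c):* Take $c_0\le1/100$, and now put $h=4\sqrt{\ln K}$. Define $a$ and $n$ by
$$
\frac a{\sqrt{1-a^2}}=\frac{r+h}{\sqrt{L-2}-h},\qquad n=\Big\lceil\frac{L^2}{q(a)}\Big\rceil .
$$
By (1), $\log_2(2n)\le LR_\gamma+C\sqrt{L\ln K}$. Let $\mathcal C=\{\pm X_1,\dots,\pm X_n\}$, with the $X_i$ independent and uniform.

Fix $|\mu|\le r$ and put $v=\mu+Z$. Define a measure on $\mathbb S$ by $\pi_\mu(S)=\mathbb E[w(v)\mathbf 1\{v/|v|\in S\}]$. Its total mass is at most $\sqrt{1+\gamma}$. Let $S_x$ be the double cap of height $a$ about $x\in\mathbb S$.

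By Gaussian concentration, two bounds hold except with probability $3e^{-h^2/2}$: we have $|\langle x,v\rangle|<r+h$, and the component of $v$ orthogonal to $x$ is longer than $\sqrt{L-2}-h$. Together they imply $v/|v|\notin S_x$. The Cauchy–Schwarz inequality then gives
$$
\pi_\mu(S_x)\le CK^{-4}\quad\text{for all }x\in\mathbb S.\tag{9}
$$

Let $\tilde Q=Q\,\mathbf 1\{\varphi\ge a\}$ on $\mathbb S$. By symmetry, the mean of $\tilde Q(u)$ over the codebook is $\tilde\alpha u$ for a constant $\tilde\alpha\in[0,1]$. Hence
$$
\Gamma(\mu)=\int\big(\tilde Q(u)-\tilde\alpha u\big)\,d\pi_\mu(u)
$$
has mean zero. Fix a unit vector $y$, and put $\Phi=\langle y,\Gamma(\mu)\rangle$. Let $\Phi_i$ be its value after $X_i$ is replaced by an independent copy $X_i'$.

This replacement changes $\tilde Q$ only on $S_{X_i'}$ and on the set $A_i=\{u:|\langle X_i,u\rangle|=\varphi(u)\ge a\}\subset S_{X_i}$. The sets $A_i$ are disjoint up to null sets, and $\mathbb E\pi_\mu(S_{X_i'})=q(a)\pi_\mu(\mathbb S)$. By (9), almost surely,
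$$
\sum_i\mathbb E\big[(\Phi-\Phi_i)^2\mid X_1,\dots,X_n\big]\le8\sum_i\Big(\pi_\mu(A_i)^2+\mathbb E\pi_\mu(S_{X_i'})^2\Big)\le\frac{C(1+nq(a))}{K^4}\le\frac C{K^3}.
$$
The exponential Efron–Stein inequality [21] states that an almost sure bound $V$ on this sum implies $\Pr(|\Phi-\mathbb E\Phi|>z)\le2e^{-z^2/(4V)}$. Thus
$$
\Pr\big(|\Phi|>K^{-1/2}/16\big)\le2e^{-cK^2}.
$$

Differentiating the Gaussian density shows that $\Gamma$ is $2\sqrt{1+\gamma}$-Lipschitz on $|\mu|\le r$. Take a $cK^{-1/2}$-net for $\mu$ and a $\frac12$-net for $y$. Together they have at most $K^{CL}=e^{o(K^2)}$ pairs. With probability tending to one, it follows that $\max_{|\mu|\le r}|\Gamma(\mu)|\le K^{-1/2}/4$.

Finally, let $S=\{\varphi<a\}$. Then $\mathbb E\sigma(S)=(1-q(a))^n\le e^{-L^2}$, so $\sigma(S)\le2e^{-L^2}$ with probability at least $1/2$. On this event, two applications of the Cauchy–Schwarz inequality give, for large $L$,
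$$
\pi_\mu(S)\le\sqrt{1+\gamma}\,\big(e^{r^2}\sigma(S)\big)^{1/4}\le K^{-1/2}/4 .
$$
So some codebook has floor at most $1/(4K)$ with $\tilde\alpha$ in place of $\alpha$. Lemma 1 gives $\Delta\le1/K$.

### H. Proof of Theorem 5

We follow the standard analysis of biased stochastic gradient descent [22]. Condition on the past. Let $\hat g$ be the decoded average and $m$ its mean.

A block with mean $\nu\mu$ is decoded with bias $\nu\sqrt L\,b(\mu)/\alpha$. Its decoded second moment is at most $\nu^2L(1+\gamma)/\alpha^2$. Summing over the blocks and using independence across devices,
$$
|m-\nabla F(\theta_n)|^2\le\frac{ML\nu^2\Delta}{\alpha^2},\qquad \mathbb E|\hat g-m|^2\le\frac{ML\nu^2(1+\gamma)}{\alpha^2K}.
$$
Smoothness and $\eta\le1/l_0$ give
$$
\mathbb EF(\theta_{n+1})\le F(\theta_n)-\frac\eta2|\nabla F(\theta_n)|^2+\frac\eta2|m-\nabla F(\theta_n)|^2+\frac{l_0\eta^2}2\,\mathbb E|\hat g-m|^2 .
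$$
Taking expectations and summing over $n$ proves the theorem.
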